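# A Dichotomy for Lifted Kalman Filtering in Index-Driven Relational Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted Kalman filtering takes linear time per step while the variables of a relational atom are observed alike, and degenerates to the ground filter when they are not. We determine when this can be avoided in index-driven models. In these models univariate variables, each with noise of its own, are coupled through finitely many global variables, and the dynamics are not explosive. Observations are direct and noisy, and follow an arbitrary pattern that does not depend on their values. Fix such a model and let $n$ be the population size. If the prior variance grows at most linearly in time in every atom with a unit root, a deterministic filter attains $1+\varepsilon$ times the Kalman error covariance with $\tilde O(n/\varepsilon^2)$ memory and amortized arithmetic operations per step. No forgetting or observability assumption is needed. Otherwise, every filter whose total squared error stays within a polynomial factor of optimal over polynomially long horizons needs $\Omega(n^2)$ bits. A single atom of random walks whose common drift is a random walk already falls on the hard side.

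## 1 Introduction

Large dynamic systems often consist of many similar objects that respond to a few shared influences, such as houses in a market. The Kalman Filter (KF) [Kalman, 1960] tracks $n$ such objects optimally, using quadratic memory and up to cubic time per step. The Lifted Relational Kalman Filter (LRKF) of Choi, Guzman-Rivera and Amir [2011] reduces this to linear time. It exploits the fact that covariances depend on which variables were observed and not on the observed values.

The reduction is fragile. Two variables that receive different numbers of observations must be separated, so irregular data soon ground the model. Choi et al. close with this limitation and suggest that approximate regrouping is the only general remedy. Regrouping algorithms followed [Choi *et al.*, 2015; Gehrke *et al.*, 2020]. Their natural justification is that the model forgets old differences between objects. Prices, positions and other quantities modeled as random walks do not forget. This leaves a basic question: does relational structure make accurate filtering cheap when the observations have no symmetry?

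We answer it for *index-driven* models. These have univariate atoms with nondegenerate individual noise, coupling through finitely many global variables, and no eigenvalue outside the unit disk. The model is fixed while $n$ grows. Observations are direct and noisy, and their pattern is arbitrary but independent of the noise. The answer depends only on the atoms whose own transition coefficient is $\pm1$.

- If their prior variances are $O(t)$, the model can be filtered to a factor $1+\varepsilon$ with $\tilde O(n/\varepsilon^2)$ memory and amortized operations per step (Theorem 6). The guarantee covers every linear combination of the ground variables. The horizon enters only through logarithms.
- Otherwise $\Omega(n^2)$ bits are necessary in the worst case, even to come within a factor $n^{100}$ of the optimal total squared error over a polynomial horizon (Theorem 10). This holds for every algorithm. Hence no method with subquadratic memory, regrouping or otherwise, is a general remedy.

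The algorithm groups *times* instead of variables. About $\sqrt n$ groups of past timesteps suffice, so a dense matrix on the groups has nearly linear size. The lower bound shows that a fast-moving common component lets the order of the observations encode an arbitrary dense matrix in the posterior.

Section 2 defines the models. Section 3 constructs the approximation, and Section 4 turns it into an algorithm. Section 5 proves the lower bound. Section 6 applies both results to the housing market. Sections 7 and 8 cover earlier work and open problems.

## 2 Model and Problem Definitions

### 2.1 Index-Driven Models

An **index-driven model** has a vector $Z_t$ of global variables and $k$ relational atoms, each with $n$ real ground variables. For a ground variable $i$ in atom $a$, the transition model is

$$
Z_t=FZ_{t-1}+\Gamma\xi_t,\qquad
X_t(i)=\lambda_aX_{t-1}(i)+b_a^\top Z_{t-1}+g_a^\top\xi_t+\sigma_aw_t(i). \tag{1}
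$$

The vectors $\xi_t$ and scalars $w_t(i)$ are independent standard Gaussians, and $\sigma_a>0$. The shared noise $\xi_t$ creates pairwise dependence within a timestep. We assume that $|\lambda_a|\le1$ and that $F$ has spectral radius at most 1. The initial state is zero. Known initial values and control inputs would only shift the means.

Write $X_t(i)=U_t(i)+G^a_t$, where $U_t(i)=\lambda_aU_{t-1}(i)+\sigma_aw_t(i)$ is the **private component** and $G^a_t$ is the **common component**. Both start at zero. The vector $\zeta_t=(Z_t,G^1_t,\dots,G^k_t)$ satisfies

$$
\zeta_t=M\zeta_{t-1}+B\xi_t,\qquad
G^a_t=c_a^\top\zeta_t=\sum_{s=1}^t h_a(t-s)\,\xi_s,\qquad h_a(s)=c_a^\top M^sB. \tag{2}
$$

The matrix $M$ is block triangular with spectral radius at most 1, so $\|M^s\|$ grows at most polynomially.

An atom is **persistent** if $|\lambda_a|=1$. The model is **diffusive** if $h_a$ is bounded for every persistent atom, and **superdiffusive** otherwise. For large $s$, $h_a(s)$ is a sum of polynomials in $s$ times powers $\omega^s$ with $|\omega|\le1$. So either it is bounded or $\sum_{s<t}\|h_a(s)\|^2=\Omega(t^3)$. Thus a model is diffusive exactly when $\operatorname{Var}X_t(i)=O(t)$ in every persistent atom.

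### 2.2 The Filtering Problem

At each step $t=1,\dots,T$, some ground variables and some coordinates of $Z_t$ are observed. An observation $Y_t(i)$ is the value plus independent $N(0,R)$ noise, with $R$ taken from a fixed finite set of positive numbers. By averaging, this covers a bounded number of repeated observations. The **pattern** specifies what is observed, when, and with which variance. It is arbitrary, is fixed independently of the noise, and is revealed online.

Let $X_t$ be the vector of all $kn$ ground variables and $P_t$ its exact posterior covariance. A **filter** outputs an estimate $\hat X_t$ at each step. Its **memory** is what it carries from one step to the next. Expectations are taken under (1).

Constants may depend on the model. We take $n,T\ge2$ and $0<\varepsilon<1$. The notation $\tilde O$ hides powers of $\log(nT/\varepsilon)$, and "poly" means $(nT/\varepsilon)^{O(1)}$.

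## 3 Lifted Filtering by Grouping Timesteps

In Sections 3 and 4 the model is diffusive and $\delta=\varepsilon/20$. We omit atom subscripts when possible.

### 3.1 Private Filters

Fix a ground variable $i$. If $G$ were known, a scalar KF would estimate $U_t(i)$ by $\sum_{s\le t}\kappa_t(s)(Y_s(i)-G_s)$, with error variance $D_t$. The sum is over the times at which $i$ was observed. Starting from $D_0=0$, the recursion is

$$
\begin{aligned}
D_t^-&=\lambda^2D_{t-1}+\sigma^2, & \kappa_t^-(s)&=\lambda\kappa_{t-1}(s),\\
D_t&=(1-K_t)D_t^-, & \kappa_t(s)&=(1-K_t)\kappa_t^-(s)\quad(s<t),\qquad \kappa_t(t)=K_t.
\end{aligned}
$$

The gain $K_t$ is $D_t^-/(D_t^-+R)$ if $i$ is observed at time $t$, and 0 otherwise. These numbers depend only on the pattern.

All weights have modulus at most 1. Since $D_t^-\ge\sigma^2$, the variances $D_t$ are bounded away from zero for $t\ge1$. For the same reason, one constant $\rho\in(0,1)$ bounds $1-K_t$ at every observation and $|\lambda_a|$ for every non-persistent atom.

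**Lemma 1** *In a persistent atom, $\sigma^2(t-s)\kappa_t^-(s)^2\le D_t^-$ and $\sigma^2(t-s)\kappa_t(s)^2\le D_t$.*

**Proof** The second inequality is trivial at $t=s$. Prediction adds at most $\sigma^2$ to the left side and exactly $\sigma^2$ to the right. The update multiplies the left side by $(1-K_t)^2$ and the right side by $1-K_t$. ∎

Run the scalar filter on the raw observations, obtaining $m_t(i)=\sum_{s\le t}\kappa_t(s)Y_s(i)$. Define, for each observation and each ground variable respectively,

$$
J_t(i)=\frac{Y_t(i)-\lambda m_{t-1}(i)}{\sqrt{D_t^-+R}}
=\frac{G_t-\sum_{s<t}\kappa_t^-(s)G_s}{\sqrt{D_t^-+R}}+e_t(i), \tag{3}
$$

$$
X'_t(i)=\frac{X_t(i)-m_t(i)}{\sqrt{D_t}}
=\frac{G_t-\sum_{s\le t}\kappa_t(s)G_s}{\sqrt{D_t}}+e'_t(i). \tag{4}
$$

Here $e_t(i)$ is the normalized innovation, and $e'_t(i)$ the normalized error, of the filter that knows $G$. For an observation $Y$ of a global variable, put $J=Y/\sqrt R$.

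Fix $t$ and let $J$ collect all these transformed observations up to time $t$. The transformation is triangular and invertible, so $J$ is equivalent to the data. Innovations and final errors are mutually independent, and independent of $\xi$. Therefore

$$
\begin{pmatrix}J\\X'_t\end{pmatrix}=\Phi\xi+e, \tag{5}
$$

where $\xi=(\xi_1,\dots,\xi_t)$, the vector $(\xi,e)$ is standard Gaussian, and $\Phi$ depends only on the pattern. The difficulty is that the rows of $\Phi$ refer to $G$ at many different past times.

### 3.2 Grouping by Age

For a sufficiently large constant $C$, set

$$
L=\lceil C\log(nT/\delta)\rceil,\qquad \gamma=\frac{\delta^2}{CL^2\log T},\qquad \beta=\Big(\frac{\delta}{nT}\Big)^{C}.
$$

Consider an observation of a ground variable $i$ at time $s<t$. In a persistent atom it is **live** at time $t$ if it is among the $L$ latest observations of $i$ before $t$. In any other atom it is live if $t-s\le L$. Otherwise it is **dead**. A dead observation stays dead, and its weights in (3) and (4) have modulus at most $\rho^L$. At most $knL$ observations are live, but they can be arbitrarily old.

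A dyadic interval is a set $I=\{l2^j+1,\dots,(l+1)2^j\}$. For $I\subseteq\{1,\dots,t\}$, let $\mathrm{age}_t(I)=t-\max I$, and let $N_t(I)$ count the live observations made during $I$. Call $I$ **mergeable** at time $t$ if $|I|=1$, or if

$$
\mathrm{age}_t(I)>L\quad\text{and}\quad |I|\,N_t(I)\le\gamma\,\mathrm{age}_t(I). \tag{6}
$$

The maximal mergeable intervals partition $\{1,\dots,t\}$. We call them **cells**, and call their first elements **knots**. Let $\pi_t(s)$ be the knot of the cell containing $s$.

The current time is always a knot. A mergeable interval remains mergeable, because its age increases and its live count cannot. So a time that stops being a knot never becomes one again.

**Lemma 2** *At every time there are $\tilde O(\sqrt n/\varepsilon)$ knots.*

**Proof** Apart from the $O(\log T)$ maximal dyadic subintervals of $\{1,\dots,t\}$, every cell is half of a non-mergeable interval. Fix a length $2^j$ and number the intervals of that length $0,1,2,\dots$ from the right. Interval number $l$ has age at least $l2^j$. If $l>L$ and it is not mergeable, it holds more than $\gamma l$ live observations. So the number $q$ of such intervals satisfies $\gamma q^2/2\le knL$. Summing over lengths gives $O\big((L+\sqrt{nL/\gamma})\log T\big)$ cells. ∎

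### 3.3 Accuracy of the Grouped Model

To make the transition noise invertible, let $\tilde\zeta_t=M\tilde\zeta_{t-1}+B\xi_t+\beta\xi'_t$, where $\xi'$ is new standard noise and $\tilde\zeta_0=0$. Modify each row of (5), created at time $t'$ say, in three stages:

1. Delete the terms of observations that are dead at time $t'$.
2. Replace every remaining $G_s$ by its prediction $c^\top M^{s-\pi}\zeta_\pi$ from the knot $\pi=\pi_{t'}(s)$.
3. Replace $\zeta$ by $\tilde\zeta$.

The result is the **grouped model**. Its matrix $\tilde\Phi$ acts on $(\xi,\xi')$, and we pad $\Phi$ with zero columns to match. A row is never revised after it is created. The next lemma bounds the error in all rows together, so no argument about the decay of past errors is needed.

**Lemma 3** $\|\Phi-\tilde\Phi\|\le\delta$ *in operator norm.*

**Proof** The matrices have $O(nT^2)$ entries. Stage 1 changes each by at most $\rho^LT^{O(1)}$, and stage 3 by at most $\beta T^{O(1)}$. For large $C$, each of these changes has norm at most $\delta/3$.

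Let $E$ be the change in stage 2, and treat $\xi$ as an arbitrary vector. Terms in singleton cells do not change. These include the current time and all live terms of non-persistent atoms. For any other term, with $s$ in a cell $I$, boundedness of $h$ gives

$$
\big(G_s-c^\top M^{s-\pi}\zeta_\pi\big)^2=\Big(\sum_{\pi<s'\le s}h(s-s')\xi_{s'}\Big)^2=O\big(|I|\,\|\xi_I\|^2\big),
$$

where $\xi_I$ is the restriction of $\xi$ to $I$. By Lemma 1, the squared coefficient of this term in its row is $O(1/(t'-s))=O(1/\mathrm{age}_{t'}(I))$. A row has at most $L$ such terms, so Cauchy–Schwarz gives

$$
\|E\xi\|^2\le O(L)\sum_{\text{terms}}\frac{|I|}{\mathrm{age}_{t'}(I)}\,\|\xi_I\|^2 .
$$

Fix $I$, and let $t_0$ be the first time it is mergeable. Every term with cell $I$ has $t'\ge t_0$ and comes from an observation that was live at $t_0$. Each observation is live in at most $L$ rows of type (3) and one row of type (4). By (6), the coefficients of $\|\xi_I\|^2$ in the sum total at most

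$$
(L+1)\,N_{t_0}(I)\,|I|\big/\mathrm{age}_{t_0}(I)\le(L+1)\gamma .
$$

Each time lies in $O(\log T)$ dyadic intervals. Hence $\|E\|^2=O(\gamma L^2\log T)$, which is at most $\delta^2/9$ for large $C$. ∎

Let $P'$ and $\tilde P'$ be the covariances of $X'_t$ given $J$ in the true and grouped models. With $D=\operatorname{diag}(D_t(i))$ we have $P_t=D^{1/2}P'D^{1/2}$, and (5) gives $P'\succeq I$.

**Lemma 4** *We have $(1+\delta)^{-2}P'\preceq\tilde P'\preceq(1+\delta)^2P'$. On data from the true model, the grouped posterior mean of $X'_t$ has error covariance at most $(1+\delta)^4P'$.*

**Proof** The two joint covariances are $\Sigma=I+\Phi\Phi^\top$ and $\tilde\Sigma=I+\tilde\Phi\tilde\Phi^\top$. For any $v$, the norms of $(v,\Phi^\top v)$ and $(v,\tilde\Phi^\top v)$ are both at least $\|v\|$, and they differ by at most $\delta\|v\|$. Hence $(1+\delta)^{-2}\Sigma\preceq\tilde\Sigma\preceq(1+\delta)^2\Sigma$. Schur complements are monotone, which proves the first claim.

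The estimation error is $V(J,X'_t)$ for a matrix $V$ with $V\tilde\Sigma V^\top=\tilde P'$. Its true covariance is $V\Sigma V^\top\preceq(1+\delta)^2\tilde P'$. ∎

## 4 Algorithm and Computational Complexity

Let $\theta$ collect the values of $\tilde\zeta$ at the current knots. Each new row of the grouped model is a linear function of $\theta$ with $O(L)$ nonzero coefficients. We store the posterior of $\theta$ in information form, proportional to $\exp(-\frac12\theta^\top\Lambda\theta+f^\top\theta)$. Figure 1 shows one timestep, with $Q=BB^\top+\beta^2I$.

> 1. **Predict.** Append $\tilde\zeta_t$ to $\theta$. Add the quadratic form $(\tilde\zeta_t-M\tilde\zeta_{t-1})^\top Q^{-1}(\tilde\zeta_t-M\tilde\zeta_{t-1})$ to $\Lambda$.
> 2. **Regroup.** Discard dead observations and compute the cells. Marginalize out the times that are no longer knots.
> 3. **Update.** Advance the private filters. For each observation, with grouped row $\varphi$ and value $J$, add $\varphi\varphi^\top$ to $\Lambda$ and $J\varphi$ to $f$.
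> 4. **Estimate.** Compute $x\approx\Lambda^{-1}f$. Output $\hat X_t=m_t+D^{1/2}\Psi x$, where $\Psi$ holds the grouped rows of type (4).
>
> *Figure 1: One step of the filter.*

Discarded knots are never needed again, so steps 1–3 are exact for the grouped model. By Lemma 2, $\Lambda$ has $\tilde O(n/\varepsilon^2)$ entries. We can afford to multiply by it, but not to invert it at every step. We therefore keep a preconditioner and repair it only when it fails.

**Lemma 5** *Suppose $O(1)$ systems $\Lambda x^*=f$ are posed per timestep, with arbitrary right-hand sides. They can be solved to accuracy $\|x-x^*\|_\Lambda\le\|x^*\|_\Lambda/\mathrm{poly}$ using $\tilde O(tn/\varepsilon^2)$ operations in total over the first $t$ steps. Here $\|x\|_\Lambda^2=x^\top\Lambda x$.*

**Proof** Maintain the inverse of a matrix $\Pi$ with $0\prec\Pi\preceq\Lambda$. Apply steps 1 and 2 to $\Pi$ as to $\Lambda$, and leave $\Pi$ unchanged in step 3. This preserves the order. On $\Pi^{-1}$, step 1 is the usual extension of a covariance by a predicted state, and step 2 deletes rows and columns.

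Start a solve at $x=0$. Repeatedly compute $r=f-\Lambda x$ and $v=\Pi^{-1}r$, stopping if $r=0$. There are two cases.

*Descent.* If $v^\top\Lambda v\le2v^\top\Pi v$, replace $x$ by $x+v/2$. The squared error $\|x-x^*\|_\Lambda^2=r^\top\Lambda^{-1}r$ is at most $r^\top\Pi^{-1}r=v^\top\Pi v$. It decreases by $v^\top\Pi v-v^\top\Lambda v/4\ge v^\top\Pi v/2$, so it is at least halved. Stop after $O(\log(nT/\varepsilon))$ descents.

*Repair.* Otherwise put $y=(\Lambda-\Pi)v=\Lambda v-r$, so that $v^\top y>v^\top\Pi v$. Add $yy^\top/v^\top y$ to $\Pi$, updating its inverse by the Sherman–Morrison formula. Cauchy–Schwarz for $\Lambda-\Pi$ shows that still $\Pi\preceq\Lambda$. The determinant of $\Pi$ is multiplied by

$$
1+\frac{y^\top\Pi^{-1}y}{v^\top y}\ \ge\ 1+\frac{v^\top y}{v^\top\Pi v}\ >\ 2 .
$$

Either case costs $\tilde O(n/\varepsilon^2)$, so it remains to count repairs. The potential $\log\det\Lambda-\log\det\Pi$ starts at zero and is never negative. Step 1 multiplies both determinants by $\det Q^{-1}$. Step 2 divides each by the determinant of its eliminated block, which is at least as large for $\Lambda$. Neither step raises the potential.

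Step 3 raises it by the log-determinant of the covariance of the new $J$'s given the earlier ones, in the grouped model. By the chain rule, these increases sum to $\log\det(I+\tilde\Phi_J^\top\tilde\Phi_J)$, where $\tilde\Phi_J$ consists of the observation rows. This matrix has order $O(t)$ and entries bounded by $(nT)^{O(1)}$. So there are $O(t\log(nT))$ repairs. ∎

**Theorem 6** *For every diffusive index-driven model there is a deterministic filter that, given $n$, $T$ and $\varepsilon$, satisfies*

$$
\mathbb E\big[(\hat X_t-X_t)(\hat X_t-X_t)^\top\big]\preceq(1+\varepsilon)P_t
$$

*for every pattern and every $t\le T$. It stores $\tilde O(n/\varepsilon^2)$ numbers and uses $\tilde O(n/\varepsilon^2)$ arithmetic operations per step, amortized. Within the same bounds it reports $v^\top P_tv$ to a factor $1\pm\varepsilon$ for one query vector $v$ per step. The error guarantee can also be met with $\tilde O(n/\varepsilon^2)$ bits of memory.*

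**Proof** The private filters, their live weights and the sparse rows cost $\tilde O(n)$ per step, with powers of $M$ computed by repeated squaring. The cells are found by descending the dyadic tree with a sorted list of the live observations. At most $t$ knots are eliminated in $t$ steps, each at cost $\tilde O(n/\varepsilon^2)$. Lemma 5 covers step 4.

With exact solves, Lemma 4 gives the error factor $(1+\delta)^4$. The matrix $\Psi\Lambda^{-1}\Psi^\top$ is bounded by the prior covariance of $\Psi\theta$, which has norm at most poly. Also $\|x^*\|_\Lambda\le\|J\|$ and $\mathbb E\|J\|^2\le\mathrm{poly}$. So the accuracy in Lemma 5 can be chosen to make $\mathbb E\|\Psi(x-x^*)\|^2\le\delta^2$. Since $P'\succeq I$, the final factor is at most $((1+\delta)^2+\delta)^2\le1+\varepsilon$.

A variance query needs one more solve, because $\tilde P'=I+\Psi\Lambda^{-1}\Psi^\top$. Appendix A proves the bound in bits. ∎

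## 5 A Quadratic Lower Bound

Now let the model be superdiffusive, and fix a persistent atom with $h$ unbounded. Only this atom will be observed, always with the same noise variance. Multiplying by $(-1)^t$ if necessary, we may assume $\lambda=1$. Then the $U(i)$ are independent random walks.

The idea is simplest when the drift of $G$ is a random walk. Over a short window $G$ is almost a straight line, so observing three variables reveals one linear relation among their private components. After a long pause, the level and slope of $G$ are so uncertain that the three observations reveal almost nothing else. We use such windows as the gates of a circuit.

### 5.1 Gates

Let $S$ be the forward shift on sequences. Let $\mu$ be the monic polynomial of least degree with $\mu(S)h=0$ on $s\ge0$. Its roots lie in the closed unit disk. The row vector $\nu(z)=\mu(z)\sum_{s\ge0}h(s)z^{-s}$ has polynomial entries, and

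$$
\mu(S)G=\nu(S)\xi. \tag{7}
$$

By minimality, no nonzero root of $\mu$ is a common root of the entries of $\nu$.

Let $\mu_1=\prod_\omega(z-\omega)^{m_\omega}$ collect the repeated roots of $\mu$ on the unit circle, with their full multiplicities. Since $h$ is unbounded, $d=\deg\mu_1\ge2$.

Call a positive integer $\ell$ **admissible** if each $|\omega^\ell-\omega|$ is at most a third of the least distance between distinct roots of $\mu_1$. If there is only one root, every $\ell$ is admissible. For every positive integer $m$ there is an admissible $\ell$ between $m$ and $O(m)$. Indeed, Dirichlet's simultaneous approximation theorem gives $1\le j=O(1)$ with all $\omega^{mj}$ close to 1, and we take $\ell=mj+1$.

For admissible $\ell$ and $q\ge d$, define real numbers $r_j(q)$ by

$$
z^q\equiv\sum_{j<d}r_j(q)z^j \pmod{\textstyle\prod_\omega(z-\omega^\ell)^{m_\omega}} .
$$

Let $r(q)$ be an element of largest modulus among $r_1(q),\dots,r_{d-1}(q)$.

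**Lemma 7** *The following hold uniformly in admissible $\ell$.*

*(a) Every solution of $\mu_1(S)f=0$ satisfies $f(q\ell)=\sum_{j<d}r_j(q)f(j\ell)$.*

*(b) For each $v\in\mathbb R^d$ there is a real solution $f(s)=\sum_\omega f_\omega(s/\ell)\,\omega^s$ with $f(j\ell)=v_j$ for $j<d$. Each $f_\omega$ is a polynomial of degree less than $m_\omega$ with coefficients $O(\|v\|)$.*

*(c) We have $q/d^2\le|r(q)|=O(q^{d-1})$, $\ \sum_j|r_j(q)|=O(|r(q)|)$, and $r_0(d)=\pm1$.*

**Proof** Every solution has the form in (b). Its samples $f(j\ell)=\sum_\omega f_\omega(j)(\omega^\ell)^j$ form the general solution of the recurrence with roots $\omega^\ell$. This gives (a), and it gives existence and uniqueness in (b). Uniqueness makes $f$ real. The roots $\omega^\ell$ lie on the unit circle and are uniformly separated, so compactness bounds the coefficients.

The upper bound on $r(q)$ follows from (a) and (b) with $v$ a coordinate vector. Differentiating the congruence at a repeated root gives $q\le d^2|r(q)|$. Evaluating it there gives $|r_0(q)|\le1+d|r(q)|$. Finally, $r_0(d)$ is real and is, up to sign, a product of roots. ∎

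Fix a reference variable $o$ and put $u_t(i)=X_t(i)-X_t(o)=U_t(i)-U_t(o)$. A **gate of order $q$** at time $s$ observes a variable $i_j$ at time $s+j\ell$ for each $j<d$, and a variable $i_*$ at time $s+q\ell$. Its **relation** is

$$
u(i_*)=\sum_{j<d}r_j(q)\,u(i_j). \tag{8}
$$

Filling unwanted positions with $o$, we obtain gates with the relations $u(i_*)=r(q)u(i)$ and $u(i_*)=r_0(d)u(i)+r(d)u(i')$.

### 5.2 Patterns that Encode a Matrix

Let $H\ge n$ be an integer, to be chosen as a power of $n$. Take an admissible $\ell=\Theta(H^2)$ and set

$$
\alpha=|r(H)|,\quad \alpha'=|r(H^d)|,\quad \Delta=(H^d\ell)^{2d},\quad \tau=\lceil H^2\alpha'^2\Delta\rceil,\quad \tau'=H^3\Delta .
$$

By Lemma 7(c), $\alpha=\Omega(H)$ and $\alpha'/\alpha=\Omega(H)$. Constants below are independent of $n$ and $H$.

Let $p=\lfloor(n-1)/4\rfloor$. Besides $o$, name $4p$ variables $\mathrm{in}_j,\mathrm{copy}_j,\mathrm{sum}_j,\mathrm{out}_j$ for $1\le j\le p$, and put $\mathrm{sum}_0=o$. The pattern of a matrix $A\in\{0,1\}^{p\times p}$ has three phases.

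1. Nothing is observed for $\tau$ steps.
2. There are $p$ rounds, with a pause of $\tau'$ steps before each round and after the last.
3. At the final step $T$, every variable of the atom except the outputs is observed.

Round $l$ begins by observing $o$ at a sufficiently large constant number of consecutive times. It then runs gates with the relations

$$
\begin{aligned}
u(\mathrm{in}_j)&=r(H^d)\,u(\mathrm{copy}_j) && (1\le j\le p),\\
u(\mathrm{sum}_j)&=r_0(d)\,u(\mathrm{sum}_{j-1})+A_{lj}\,r(d)\,u(\mathrm{copy}_j) && (1\le j\le p),\\
u(\mathrm{out}_l)&=r(H)\,u(\mathrm{sum}_p).
\end{aligned} \tag{9}
$$

When $A_{lj}=0$, the variable $o$ takes the place of $\mathrm{copy}_j$ in the second gate. A gate at time $s$ has the window $[s-4\Delta,s+4\Delta]$ to itself, so a round lasts $O(p\Delta)$ steps. The timing does not depend on $A$, and $T=H^{O(1)}$.

Solving (9) gives $u(\mathrm{out})=W_Au(\mathrm{in})$, where $(W_A)_{lj}=\pm\eta A_{lj}$ with signs independent of $A$, and

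$$
\eta=|r(d)|\,\alpha/\alpha'=O(1/H),\qquad \eta^2\tau=\Theta(H^2\alpha^2\Delta). \tag{10}
$$

The copies and sums carry a signal so small that their own noise erases it during a pause. They can therefore be reused, which lets $O(p)$ variables carry $p^2$ gates. Each result is amplified into an output, where it survives the pauses.

### 5.3 What the Observations Reveal

We first show that the KF learns the outputs at the last step.

**Lemma 8** *For every $A$, the posterior variances at time $T$ of the variables of the atom sum to $O(n^4\eta^2\tau/H)$.*

**Proof** For a linear function $V$ of the noise, let $[V]$ be its posterior standard deviation given all observations. This is a seminorm, and it is at most the prior standard deviation.

Let $\mu_2=\operatorname{lcm}(\mu,z-1)/\mu_1$. It is coprime to $\mu_1$, and its roots on the unit circle are simple. Choose polynomials with $e_1\mu_2+e_2\mu_1=1$. Split $X(o)=V^1+V^2$, where

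$$
V^1=(e_1\mu_2)(S)X(o),\qquad V^2=(e_2\mu_1)(S)X(o).
$$

By (7), and because $U(o)$ is a random walk, $\mu_1(S)V^1$ and $\mu_2(S)V^2$ are fixed finite moving averages of white noise.

The opening observations of a round give $[V^2_s]=O(1)$ at $\deg\mu_2$ consecutive times. The recurrence $\mu_2$ has bounded solutions, so $[V^2_s]=O(\sqrt{p\Delta})$ for the rest of the round.

Between the first and last observations of a gate, $V^1$ is a solution of $\mu_1(S)f=0$ plus an error of standard deviation $O((q\ell)^d)=O(\sqrt\Delta)$. Each $u(i)$ moves by standard deviation $O(\sqrt{p\Delta})$ during a round.

An observation of $i$ equals $u(i)+V^1+V^2$ plus noise. Combine the observations of a gate with the coefficients of (8). By Lemma 7(a) the solution $f$ cancels. By Lemma 7(c),

$$
\Big[u(i_*)-\sum_jr_j(q)u(i_j)\Big]=O\big(|r(q)|\sqrt{p\Delta}\big),
$$

with $u$ evaluated at the start of the round. In particular, $[u(\mathrm{copy}_j)-u(\mathrm{in}_j)/r(H^d)]=O(\sqrt{p\Delta})$. Substituting through (9) yields

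$$
\big[u(\mathrm{out}_l)-(W_Au(\mathrm{in}))_l\big]=O\big(\alpha p\sqrt{p\Delta}\big).
$$

Evaluating $u$ at time $T$ instead adds $O(p\sqrt{p\tau'})$. At time $T$, all variables other than the outputs have posterior variance $O(1)$. Hence $[X_T(\mathrm{out}_l)]^2=O(p^3(\alpha^2\Delta+\tau'))$. By (10) and $\alpha=\Omega(H)$, both $\alpha^2\Delta$ and $\tau'$ are $O(\eta^2\tau/H)$. Summing over $l$ finishes the proof. ∎

Next we show that the inputs stay hidden until the last step. Let $x=(U_\tau(\mathrm{in}_j))_j$, which has distribution $N(0,\sigma^2\tau I)$. Let the standard Gaussian vector $\Xi$ collect the remaining randomness:

- the values $U_\tau(i)/(\sigma\sqrt\tau)$ of the other variables;
- all $w_t(i)$ with $t>\tau$, and all $\xi_t$;
- the observation noises, listed in time order.

The observations and the final state are linear in $(x,\Xi)$.

**Lemma 9** *For each $A$ there is a linear map $\Theta_A$, with $\|\Theta_Ax\|^2=O(n^3\|x\|^2/(H\tau))$, such that the trajectory generated by $(x,\Theta_Ax)$ has the following properties. Its observation noises vanish. All its observations before time $T$ are zero. Its final state is $x$ on the inputs, $W_Ax$ on the outputs, and zero on the rest of the atom.*

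**Proof** We construct the trajectory and bound the squared norm of the noise that it uses.

*Private components.* From time $\tau$ on, hold the inputs at $x$, the outputs at $W_Ax$, and $o$ and any unnamed variables at zero. The outputs cost

$$
\|W_Ax\|^2/(\sigma^2\tau)=O\big(p^2\|x\|^2/(H^2\tau)\big).
$$

During each round, hold the copies and sums at the values that solve (9). These are $O(\sqrt p\,\|x\|/\alpha')$. Move them linearly during the pauses, starting and ending at zero. The $O(p^2)$ moves cost

$$
O\big(p^3\|x\|^2/(\alpha'^2\tau')\big)=O\big(p^3\|x\|^2/(H\tau)\big).
$$

*Common component.* We make $G$ cancel the private component at every observation of a gate, and vanish outside the gate windows. Measure time from the first observation of the gate. Take $f$ from Lemma 7(b) with $v_j=-U(i_j)$. Positions $j<d$ contain only copies, sums and $o$, so $\|v\|=O(\sqrt p\,\|x\|/\alpha')$. Relation (8) holds exactly, so $f(q\ell)=-U(i_*)$ as well.

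The entries of $\nu$ have no common root with $\mu_1$. Hence there is a real polynomial column vector $\bar\nu$ with $\nu\bar\nu\equiv1\pmod{\mu_1}$. Fix a smooth function $\chi$ that is 1 on $[-2,2]$ and 0 outside $[-3,3]$. Put

$$
g(s)=\chi(s/\Delta)f(s),\qquad \xi=\bar\nu(S)\mu(S)g .
$$

By (7), this noise produces $G=(\nu\bar\nu)(S)g$. For large $n$, this sequence is supported in the gate's window and equals $f$ on $[0,q\ell]$, as required.

To bound $\xi$, take a root $\omega$ of multiplicity $m\ge2$ and let $\phi(s)=\chi(s/\Delta)f_\omega(s/\ell)$. Then

$$
\big|(S-\omega)^m(\omega^s\phi(s))\big|=\big|(S-1)^m\phi(s)\big|\le\sup|\phi^{(m)}|
=O\big(\|v\|(\Delta/\ell)^{m-1}\Delta^{-m}\big)=O\Big(\frac{\|v\|}{\ell\Delta}\Big).
$$

Since $(z-\omega)^m$ divides $\mu$, each of the $O(\Delta)$ nonzero values of $\xi$ obeys the same bound. So a gate costs $O(\|v\|^2/(\ell^2\Delta))$. All $O(p^2)$ gates together cost $O(p^3\|x\|^2/(H^2\tau))$. ∎

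### 5.4 The Memory Bound

The filter below may be randomized, may know the time, and may compute without limit on exact real inputs within each step.

**Theorem 10** *Fix a superdiffusive index-driven model, a persistent atom $a$ with $h_a$ unbounded, and $c>0$. For all large $n$ there is a horizon $T=n^{O(1)}$ with the following property. Any filter that satisfies*

$$
\mathbb E\sum_{i\in a}\big(\hat X_T(i)-X_T(i)\big)^2\le n^c\sum_{i\in a}P_T(i,i)
$$

*for every pattern needs at least $\lfloor(n-1)/4\rfloor^2-1$ bits of memory.*

**Proof** Take $H=n^{\lceil c\rceil+5}$ and $\varrho=\sigma\eta\sqrt\tau/10$. By Lemma 8 and Markov's inequality, the filter estimates the output vector to Euclidean error $\varrho$ with probability $1-o(1)$, uniformly in $A$.

Now replace $(x,\Xi)$ by $(x,\Xi+\Theta_Ax)$. The total variation distance between $N(0,I)$ and $N(y,I)$ is at most $\|y\|/2$. By Lemma 9, the replacement changes the distribution by $O(n^2/\sqrt H)=o(1)$. So the filter still succeeds with probability $1-o(1)$.

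By linearity and Lemma 9, the new run has three properties.

- The observations before $T$ do not depend on $x$.
- The pattern and observations at time $T$ do not depend on $A$.
- The true output vector is $W_Ax$ plus a function of $\Xi$ alone.

Draw $A$ uniformly. Fix $\Xi$ and the filter's random choices so that the failure probability over $(A,x)$ is $o(1)$. The memory content after step $T-1$ is now a function $\mathsf m(A)$ of $A$ alone. Subtracting the function of $\Xi$ from the filter's final estimate gives an estimate of $W_Ax$ that depends only on $\mathsf m(A)$ and $x$. For at least half of all matrices, its error is at most $\varrho$ with probability above $3/4$ over $x$.

Suppose two such matrices $A\ne A'$ have the same memory content. Then $\|(W_A-W_{A'})x\|\le2\varrho$ with probability above $1/2$. But some coordinate of this vector is a centered Gaussian with standard deviation at least $\eta\sigma\sqrt\tau=10\varrho$, which is a contradiction. Hence there are at least $2^{p^2-1}$ different memory contents. ∎

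Together, Theorems 6 and 10 classify all index-driven models.

**Corollary 11 (Dichotomy)** *Fix an index-driven model and $\varepsilon\in(0,1)$. Consider filtering with error covariance at most $(1+\varepsilon)P_t$ for all patterns. If the model is diffusive, $n\,(\log n)^{O(1)}$ bits suffice for every polynomial horizon. Otherwise $\Omega(n^2)$ bits are necessary for some polynomial horizon.*

## 6 Application to the Housing Market

Choi et al. [2011] use house values influenced by a market index as their running example. A minimal version is

$$
Z_t=\phi Z_{t-1}+\xi_t,\qquad X_t(i)=X_{t-1}(i)+Z_{t-1}+w_t(i),
$$

with each house observed when it is sold. Here $h(s)=1+\phi+\dots+\phi^{s-1}$. For each fixed $\phi\in[-1,1)$, Theorem 6 applies to every sales history. At $\phi=1$, Theorem 10 applies, although the model has only one atom and one index.

Alternatively, values may follow the *changes* of a random-walk index:

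$$
X_t(i)=X_{t-1}(i)+\xi_t+w_t(i). \tag{11}
$$

This is the repeat-sales model of Case and Shiller [1987] with a random-walk prior on the index. It is diffusive, although nothing in it reverts to a mean.

Model (11) also shows that the square root in Lemma 2 cannot be improved. Our approximate covariance is a diagonal matrix plus a matrix whose rank is of the order of the number of knots. The LRKF covariance with $m$ groups of variables has the same form, with rank at most $m$.

**Proposition 12** *In model (11) with $R=1$ there are a pattern and a time $T$ with the following property. If $\tilde P$ is a diagonal matrix plus a symmetric matrix of rank $m$, and $P_T/2\preceq\tilde P\preceq2P_T$, then $m=\Omega(\sqrt n)$.*

**Proof** Observe house $i$ once, at time $n^2+i$, and let $T=n^2+2n$.

Given a set of houses, list it in order and pair off neighbors. The vectors $e_i-e_j$ for these pairs span a space on which $v^\top P_Tv\le3n\|v\|^2$, as one sees by estimating each house by its sale price. Suppose the diagonal part of $\tilde P$ had $2m+2$ entries above $6n$. The corresponding space would contain a nonzero vector in the kernel of the rank-$m$ part, contradicting $\tilde P\preceq2P_T$. It follows that $v^\top P_Tv\le2v^\top\tilde Pv\le12n\|v\|^2$ on a subspace of codimension at most $3m+1$.

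For a lower bound, reveal all observation noises, all private increments after the sales, and all shocks other than $\xi_{n^2+1},\dots,\xi_{n^2+n}$. The sales measure these $n$ shocks through a matrix of norm at most $n$, with independent noises of variance at least $n^2$. Their posterior covariance is therefore at least $I/2$, and

$$
v^\top P_Tv\ge\frac12\sum_{s=1}^n\Big(\sum_{i<s}v_i\Big)^2 .
$$

Let $b=\lceil9\sqrt n\rceil$. Take $\lfloor n/2b\rfloor$ vectors with disjoint supports, each consisting of $b$ consecutive ones followed by $b$ minus ones. On their span the right side is at least $b^2\|v\|^2/6\ge13n\|v\|^2$. Hence $3m+1\ge\lfloor n/2b\rfloor$. ∎

A filter that stores its low-rank factor as a dense array thus needs $\Omega(n^{3/2})$ numbers for this accuracy. Ours needs fewer because each row of $\Psi$ is sparse.

## 7 Related Work

The LRKF [Choi *et al.*, 2011] builds on lifted variable elimination [Poole, 2003] and is exact. Choi et al. [2015] add approximate regrouping of shattered variables. Ahmadi et al. [2011] apply lifted Gaussian belief propagation to the KF. For discrete models, Gehrke et al. [2020] merge similar factors and bound the error through the mixing argument of Boyen and Koller [1998]. We know of no earlier work that guarantees near-optimal error at nearly linear cost for persistent atoms under arbitrary patterns.

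The closest work in control is by Pogorelyuk et al. [2020], who study subsystems coupled through a low-dimensional input. Their linear-time filter keeps a block-diagonal covariance. They analyze it in the time-invariant case and note that it is not guaranteed to be stable. Rank-reduced filters [Schmidt *et al.*, 2023] store dense low-rank factors, so Proposition 12 applies to them.

Several of our tools are borrowed. Filtering private states conditionally on a shared one goes back at least to the two-stage filter of Friedland [1969]. Merging dyadic intervals according to their counts resembles the q-digest [Shrivastava *et al.*, 2004]. The repair in Lemma 5 is the symmetric rank-one update of quasi-Newton methods, where log-determinant potentials are also standard [Nocedal and Wright, 2006]. The merging rule (6) and its analysis in Lemma 3 are the main new ingredients of the upper bound.

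Van den Broeck and Davis [2012] show that evidence on binary relations makes exact lifted inference intractable in discrete models. Theorem 10 uses only evidence on single objects, allows polynomial error, and needs no complexity assumption. Quadratic memory bounds are known for streaming regression [Clarkson and Woodruff, 2009; Dagan *et al.*, 2019], where the stream supplies the measurement vectors. Here the model is fixed, and each measurement reads one coordinate. Expressing general linear relations by a few kinds of small equations is in the spirit of Kyng and Zhang [2017]. Our construction must also reuse its auxiliary variables, since it has only $n$ of them.

## 8 Conclusion and Future Work

For index-driven models, one condition on the dynamics decides whether lifting survives arbitrary observation patterns. If the persistent atoms are diffusive, nearly optimal filtering has nearly linear cost. If they are not, every accurate filter needs quadratic memory, as the ground KF does.

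The upper bound does not cover all Relational Gaussian Models. It leaves out vector-valued atoms, feedback from population averages, and binary relations coupled through shared arguments. Its constants depend on the model, and its running time is counted in exact arithmetic. The lower bound uses adversarial patterns over a long, though polynomial, horizon. Whether superdiffusive models become easy under random patterns remains open.

## A Finite Precision

We prove the last claim of Theorem 6. Only memory is at issue, so we solve step 4 exactly and omit $\Pi$. After each step, round the private variances, live weights, private means, $\Lambda$ and $f$ to multiples of a small number $\upsilon$. Clip the private means and the entries of $f$ to $[-1/\upsilon,1/\upsilon]$. The other stored numbers do not depend on the data and are bounded by poly. Let $Y$ be the vector of all observations. The exponents in "poly" below do not depend on $\upsilon$.

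Suppose first that no clipping occurs. The map $D_{t-1}\mapsto D_t$ is 1-Lipschitz, and the gains are Lipschitz in $D_{t-1}$. Old weights and means are multiplied by factors of modulus at most 1. So the rows are computed with error $\upsilon\,\mathrm{poly}$, and $m$ and $J$ with error $\upsilon(1+\|Y\|)\,\mathrm{poly}$.

Marginalization commutes with adding terms that involve only retained variables. Hence the computed $(\Lambda,f)$ is the exact marginal of a perturbed information form on the whole path $\tilde\zeta_1,\dots,\tilde\zeta_t$. The perturbation has norm $\upsilon\,\mathrm{poly}$ in the matrix and $\upsilon(1+\|Y\|)\,\mathrm{poly}$ in the vector. The unperturbed matrix dominates the prior precision of the path, which is at least $I/\mathrm{poly}$. For small $\upsilon$, the estimate therefore changes by at most $\upsilon(1+\|Y\|)\,\mathrm{poly}$.

Clipping requires $1/\upsilon\le(1+\|Y\|)\,\mathrm{poly}$. In that case both the rounded and unrounded estimates are at most $(1+\|Y\|)\,\mathrm{poly}\le\upsilon(1+\|Y\|)^2\,\mathrm{poly}$. So in all cases the change is at most $\upsilon(1+\|Y\|)^2\,\mathrm{poly}$.

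Since $\mathbb E\|Y\|^4\le\mathrm{poly}$, some $\upsilon=1/\mathrm{poly}$ makes the mean squared change in $D^{-1/2}\hat X_t$ at most $\delta^2$. The error bound follows as in the proof of Theorem 6. Each stored number takes $O(\log(nT/\varepsilon))$ bits. ∎
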